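\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ex}{ex}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Sharp Rates for Geodesic Distance Estimation\\ with Graphs on Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Geodesic distances between data points are usually estimated by weighting the edges of a nearest neighbor graph with local distances and computing shortest paths. Spherelets and other curvature corrections aim to make the local distances more accurate. This article determines how much can be gained from any choice of weights. We consider $n$ noiseless independent observations, with density bounded above and below, on a smooth closed connected manifold of dimension $d\ge2$, and measure the largest additive error over all pairs. For $C\log n\le k\le n/(\log n)^{2d}$, the $k$-nearest neighbor graph weighted by the exact geodesic lengths has error of order $k^{-2/(d-1)}$. For $C\log n\le k\le cn$, the best weights on the same graph have error of order $(k/n)^{1/d}(\log n/k)^{2/(d-1)}$. These weights are deliberately inexact, and their errors cancel along paths. For any $\kappa>0$ and $C\log^2n\le k\le n^{1-\kappa}$, the second rate is attained up to a factor $n^\kappa$ by a rule that sees only the neighbors of each edge, given a priori bounds on the geometry and the density. Finally, for $C\le k\le cn$, the best of all weighted graphs on the sample with $nk$ edges has error of order $(k/n)^{1/d}k^{-2/(d-1)}$.

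\section{Introduction}

Clustering, kernel smoothing and dimension reduction often use the data only through their pairwise distances. When the data lie on a manifold $M$, a natural choice is the geodesic distance $d_M$. The standard estimator, introduced with Isomap \citep{isomap}, joins each point to its $k$ nearest neighbors, gives each edge a local distance, and returns the lengths of shortest paths. Isomap uses the chord as its local distance. \citet{ld} use an arc on a fitted sphere, or spherelet, and \citet{malik} correct the chord using the local covariance. The motivating principle in \citet{ld} is that the graph can be kept and that greater local accuracy will carry over to global accuracy. We ask how far this strategy can go. What is the smallest error that any local distance can achieve, and would a different graph do better?

The available guarantees are upper bounds for particular weights. If the sample has covering radius $\delta$ and neighborhoods have radius $r$, then \citet{bernstein} bound the error of Isomap by $O(r^2+\delta/r)$. Theorem 5 of \citet{ld} has the same form. \citet{aaron} treat random samples, and \citet{aclg} note that the second term can be refined to $(\delta/r)^2$. Each of these arguments adds up the errors of individual edges. Faster rates are known for estimators that first reconstruct the manifold \citep{acc,abl}, but these results do not say what a graph on the sample can do.

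We find the exact order of the error on random samples. It depends on which graphs and which weights are allowed, as shown in the following table. The assumptions and ranges of $k$ are given in Section \ref{sec:global}.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
 & exact geodesic weights & best weights\\ \hline
$k$-nearest neighbor graph & $k^{-2/(d-1)}$ & $(k/n)^{1/d}(\log n/k)^{2/(d-1)}$\\
best graph with $nk$ edges & $(k/n)^{1/d}k^{-2/(d-1)}$ & $(k/n)^{1/d}k^{-2/(d-1)}$
\end{tabular}
\end{center}

Thus it is right to keep the nearest neighbor graph, which is within a logarithmic factor of every graph of its size. However, local accuracy is the wrong goal. Up to a logarithm, exact local distances lose a factor $(n/k)^{1/d}$, which is the number of edges in a long path. On a surface with $k=n^{1/2}$, exact weights give error $n^{-1}$ and the best weights give $n^{-5/4}\log^2n$. An argument based on the covering radius pays $\delta^2/r\asymp n^{-3/4}\log n$ for a single step. We also show that the optimal exponent can be approached when $M$ is unknown, with each weight computed from one neighborhood, as spherelet distances are.

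The closest earlier work is \citet{bi}, who weight a graph of bounded degree on $\ZZ^2$ so that its distances are Euclidean up to an additive constant. We take from them the idea of cancelling errors with an irrational rotation, and the idea of charging a fixed penalty for moving between graphs. Our setting differs in that the space is curved and of any dimension, the vertices are random, and each vertex must serve many directions. Planar grids have since been studied by \citet{squishy}, who use a hierarchy of highways, and by \citet{pt}. Thin boxes along a segment are a familiar tool for random geometric graphs \citep{diaz}, and the relation between degree $k$ and relative error $k^{-2/(d-1)}$ appears for Steiner spanners in \citet{ls}. Our graph with long edges uses nested samples in the manner of \citet{tz}, and we control congestion by random choices as in \citet{rt}.

\section{Methodology}

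Throughout, $M\subset\RR^D$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge2$, and $m=d-1$. The observations $X_1,\dots,X_n$ are independent, with a density $f$ on $M$ satisfying $0<f_{\min}\le f\le f_{\max}<\infty$. We write $|xy|=d_M(x,y)$ and use $\|\cdot\|$ for Euclidean norms. Geodesics have unit speed. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{Graph Distances}

Let $G$ be an undirected graph on the sample with nonnegative weights $W$, and let $d_{G,W}$ be its shortest path distance. Define
$$\err(G,W)=\max_{i,j}\big|d_{G,W}(X_i,X_j)-d_M(X_i,X_j)\big|.$$
The graph $G_k$ joins two points if either is among the $k$ Euclidean nearest neighbors of the other. It has at most $nk$ edges, and its neighborhoods have radius of order
$$r=(k/n)^{1/d}.$$
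A \emph{local rule} computes $W(X_i,X_j)$ from $n$, $k$, the indices $i,j$, and the coordinates of $X_i$, $X_j$ and their $k$ nearest neighbors. We use the indices only to split the sample into groups.

\subsection{Shifted Lattices}

A path through a discrete set must zigzag, and every turn adds length. We arrange for the added length to be nearly the same for all directions in a narrow cone, and then subtract it. Along a geodesic, called the axis, Fermi coordinates $(t,y)\in\RR\times\RR^m$ record the position on the axis and the normal displacement from it. Fix $\alpha=\sqrt2$ and a constant $K>\sqrt m$, and let $\mathbf 1=(1,\dots,1)$.

\begin{definition}\label{def:tube}
The \emph{tube} with step $s$, angle $\theta$ and length $L$ about an axis is the region $|t|\le30L$, $\|y\|\le100KL\theta$. Given a shift $(\tau,\sigma)\in[0,1)\times[0,1)^m$, its $i$th layer of vertices consists of its points with
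$$t=s(\tau+i),\qquad y\in s\theta\left\{\sigma+\tfrac12i(i-1)\alpha\mathbf 1+\ZZ^m\right\}.$$
A directed arc joins a vertex in layer $i$ to one in layer $i+1$ if $v=\Delta y/(s\theta)$ satisfies $\|v\|\le K$. Its weight is
$$s+s\theta^2\left(\tfrac12\|v\|^2-\tfrac m{24}\right).$$
\end{definition}

The weight is the second order approximation to the length of the arc, less a constant.

\subsection{Projection onto a Network}\label{sec:proj}

A \emph{network} is a finite directed graph with vertices in $M$ and positive weights. Its edges, called \emph{pieces}, are short geodesic segments. We will assemble a network from tubes, for a given step $h$ and angle $\varphi$. Put
$$w=h\varphi,\qquad \eta=h\varphi^2.$$
All pieces will have length between $h$ and $5h$.

The \emph{needle} of a piece $e$ is the set of points within distance $w$ of the central segment of $e$ of length $h/5$. The \emph{foot} of such a point is its nearest point on $e$. Two distinct pieces \emph{conflict} if some point lies in both needles and the unit tangents at its two feet differ, up to sign, by at most $K_0\varphi$. Here $K_0$ is a large constant.

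Suppose that each piece $e$ is given a finite set $Z(e)$ of points in its needle. Whenever $e$ ends where $e'$ begins, join each $z\in Z(e)$ to each $z'\in Z(e')$ by an undirected \emph{special edge}. Its weight is the network weight from the foot of $z$ to the foot of $z'$, where the weight of each piece is spread uniformly along it. Special edges therefore ignore the sideways displacement of the points. A point may be used by many pieces, provided that no two of them conflict.

\subsection{Algorithms}

The two algorithms below use $M$. Versions that use only the data are given by Theorem \ref{thm:local} and Corollary \ref{cor:pilot}.

\begin{algorithm}[Weights on $G_k$]\label{alg:weights}
Let $h=c_0r$ and $\varphi=(A\log n/k)^{1/m}$, with $c_0$ small and $A$ large.
\begin{enumerate}
\item Build the network of Proposition \ref{prop:net}.
\item For each piece $e$ in turn, let $Z(e)$ consist of one sample point in its needle that has not been given to a conflicting piece.
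\item Give each edge $xy$ of $G_k$ the \emph{ordinary} weight $|xy|+C_0\eta$, with $C_0$ large. Replace it by the least weight of a special edge $xy$ if that is smaller.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[A graph with long edges]\label{alg:graph}
Given $\varepsilon>0$, put $\varepsilon_i=\varepsilon(i/n)^{1/d^2}$. For each $i>j$:
\begin{enumerate}
\item Let $\omega$ be the initial direction of a minimizing geodesic from $X_i$ to $X_j$.
\item Call $X_l$ a candidate if $l\le i/2$, $|X_iX_l|\le\frac12\min(|X_iX_j|,\ell)$ and $|X_iX_l|\psi^2\le\varepsilon_i$. Here $\psi$ is the angle at $X_i$ between $\omega$ and the direction of $X_l$, and $\ell$ is a small constant.
\item Join $X_i$ to the nearest candidate, or to $X_j$ if there is none. Weight the edge by its geodesic length.
\end{enumerate}
\end{algorithm}

\section{Error Analysis}

We first analyze the constructions over short distances and then state the global rates. All proofs are in the Appendix.

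\subsection{Local Error}

The constants in this subsection depend only on $M$, and on $K$ in Proposition \ref{prop:tube}. Within a tube, the error of a whole path has the same order as that of one arc.

\begin{proposition}\label{prop:tube}
Suppose $L,\theta\le c$ and $s\le L\le\min(s^{1/2},s\theta^{-2})$. For every shift:
\begin{enumerate}
\item[(a)] Geodesic and coordinate distances in the tube differ by at most $Cs\theta^2$.
\item[(b)] Every directed path from $a$ to $b$ has weight at least $|ab|-Cs\theta^2$.
\item[(c)] If vertices $a,b$ satisfy $t_b>t_a$, $\|y_a\|\le KL\theta$ and $\|y_b-y_a\|\le(K-\sqrt m)\theta(t_b-t_a)$, then some directed path from $a$ to $b$ has weight at most $|ab|+Cs\theta^2$.
\end{enumerate}
\end{proposition}

A tube covers only a narrow cone of directions and a limited range of lengths. The next result combines tubes on $O(\log\log(1/\eta))$ scales.

\begin{proposition}\label{prop:net}
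There is $\ell_0>0$ such that for all $h,\varphi\le c$ some network has the following properties.
\begin{enumerate}
\item[(N1)] There are at most $\eta^{-C}$ pieces. Each has length in $[h,5h]$ and weight within $C\eta$ of its length.
\item[(N2)] Every directed path from $a$ to $b$ has weight at least $|ab|-C\eta$.
\item[(N3)] If $x,y\in M$ and $40h\le|xy|\le\ell_0$, there is a directed path from some $a$ to some $b$, of weight $\Lambda$, with $|xa|,|by|\le Ch$ and $|xa|+\Lambda+|by|\le|xy|+C\eta$.
\item[(N4)] For every $z\in M$ and unit vector $\omega$, at most $C\log(1/\eta)$ pieces have a point within $w$ of $z$ at which the tangent is within $\varphi$ of $\omega$.
\end{enumerate}
\end{proposition}

Sharing points between pieces creates new paths. Such a path must turn at each shared point where it changes pieces, and this prevents it from being a shortcut.

\begin{proposition}\label{prop:transfer}
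Take $K_0$ large and $h,\varphi\le c$. Each piece of this network conflicts with at most $C\log(1/\eta)$ others. If conflicting pieces have disjoint sets $Z(e)$, then:
\begin{enumerate}
\item[(a)] Every path of special edges from $z$ to $z'$ has weight at least $|zz'|-C\eta$.
\item[(b)] Suppose $40h\le|xy|\le\ell_0$ and $Z(e)\ne\emptyset$ for all pieces lying within $2|xy|$ of $x$. Then there is a path of special edges from some $z$ to some $z'$, of weight $\Lambda$, with $|xz|,|z'y|\le Ch$ and $|xz|+\Lambda+|z'y|\le|xy|+C\eta$.
\end{enumerate}
\end{proposition}

\subsection{Global Error}\label{sec:global}

Fix $\beta\in(0,1)$. Each theorem asserts that there are constants $c,C$, depending on $M$, $f_{\min}$, $f_{\max}$ and $\beta$, such that for every $n\ge C$ and every $k$ in the stated range the conclusion holds with probability at least $1-\beta$. We begin with a perfect local distance estimator.

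\begin{theorem}\label{thm:exact}
If $C\log n\le k\le n/(\log n)^{2d}$, then
$$c\,k^{-2/(d-1)}\le\err(G_k,d_M)\le C\,k^{-2/(d-1)}.$$
\end{theorem}

Our main result gives the error of the best weights, including the logarithm.

\begin{theorem}\label{thm:best}
If $C\log n\le k\le cn$, then
$$c\left(\frac kn\right)^{1/d}\left(\frac{\log n}k\right)^{2/(d-1)}\le\inf_W\err(G_k,W)\le C\left(\frac kn\right)^{1/d}\left(\frac{\log n}k\right)^{2/(d-1)}.$$
Algorithm \ref{alg:weights} attains the upper bound.
\end{theorem}

The cancellation requires distant edges to be coordinated. Nevertheless, almost all of the gain is available to a local rule.

\begin{theorem}\label{thm:local}
Fix $\kappa\in(0,1)$, on which the constants may also depend. If $C\log^2n\le k\le n^{1-\kappa}$, there is a local rule $\widehat W$ with
$$\err(G_k,\widehat W)\le n^{\kappa}\,(k/n)^{1/d}\,k^{-2/(d-1)}.$$
The rule depends on $M$ and $f$ only through $d$, $f_{\min}$, $f_{\max}$, a lower bound on the reach of $M$, and bounds on finitely many derivatives of its local graph parametrizations.
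\end{theorem}

Finally, we allow arbitrary graphs on the sample.

\begin{theorem}\label{thm:all}
If $C\le k\le cn$, then
$$c\,(k/n)^{1/d}k^{-2/(d-1)}\le\inf_{G,W}\err(G,W)\le C\,(k/n)^{1/d}k^{-2/(d-1)},$$
where $G$ ranges over graphs with at most $nk$ edges. Algorithm \ref{alg:graph} attains the upper bound with exact geodesic weights.
\end{theorem}

The lower bounds hold even if the graph and weights are chosen with full knowledge of $M$. In particular, no graph with at most $cn^2$ edges has error of smaller order than $n^{-2/(d-1)}$.

\section{Applications}

\subsection{Curvature corrections}

\begin{corollary}\label{cor:curv}
In the setting of Theorem \ref{thm:exact}, all weights with $|W-d_M|\le\lambda d_M$ on the edges of $G_k$ satisfy
$$\left|\frac{\err(G_k,W)}{\err(G_k,d_M)}-1\right|\le C\lambda k^{2/(d-1)}.$$
\end{corollary}

Hence weights that improve on the order in Theorem \ref{thm:exact} must have relative error at least $ck^{-2/(d-1)}$ on some edge. For the chord, $\lambda=O(r^2)$. The same holds for the spherical distance whenever the cubic error bound in Theorem 4 of \citet{ld} holds uniformly over the edges. For $C\log n\le k\ll n^{(d-1)/(2d-1)}$, Euclidean, spherical and exact weights then have the same global error to first order.

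\subsection{Unknown manifolds}

If the weights may depend on the whole sample, the factor $n^\kappa$ in Theorem \ref{thm:local} is unnecessary.

\begin{corollary}\label{cor:pilot}
Given a priori bounds as in Theorem \ref{thm:local}, the upper bounds in Theorems \ref{thm:best} and \ref{thm:all} are attained by weighted graphs that are functions of the data alone.
\end{corollary}

\section{Discussion}

A graph distance has two sources of error, the local distances and the zigzag of the path. On a curve there is no zigzag, which is consistent with the large gains that \citet{ld} report for spherelets on the Euler spiral. In higher dimensions, removing the first source leaves the second intact. The best weights make the two cancel.

Our results concern rates, and the constructions are not intended for immediate use. The constants are large, and the local rule extrapolates polynomial fits of high degree, which relies on the absence of noise. We have not treated measurement error or boundaries. The local rule also uses the ambient coordinates as a common frame of reference. It remains open whether a local rule that is invariant under rigid motions, as the spherical distance is, can reach the optimal exponent.

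\section{Appendix}

\subsection{Geometric preliminaries}

Fix a sufficiently small $\ell>0$ depending on $M$. We use four standard facts.

\medskip\noindent\textbf{(G1)} Suppose two sides $a,b\le\ell$ of a geodesic triangle meet at angle $\psi$, and the third side is $t$. Then
$$a+b-t\asymp\min(a,b)(\pi-\psi)^2,\qquad\text{and}\qquad t-(b-a)\asymp a\psi^2\ \text{ if }a\le2b/3.$$
In constant curvature this follows from the law of cosines. The general case follows from the Rauch and Toponogov theorems \citep{ce}. We call $\pi-\psi$ the turning angle.

\medskip\noindent\textbf{(G2)} Suppose $p,q$ have Fermi coordinates with $|t|\le\ell$ and $\|y\|\le Y\le\ell$, and let $\Delta$ be their coordinate distance. Then
$$\big||pq|-\Delta\big|\le CY^2\Delta,\qquad\big||pq|-|t_p-t_q|\big|\le CY^2/|t_p-t_q|,$$
and the minimizing geodesic has coordinate acceleration at most $CY$. Indeed, the metric is $I+O(\|y\|^2)$ and the Christoffel symbols are $O(\|y\|)$. Along the geodesic $\|y''\|\le C\|y\|$, so $\max\|y\|\le Y+C\ell^2\max\|y\|$, and hence $\max\|y\|\le2Y$.

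\medskip\noindent\textbf{(G3)} For $L\le1$, give unit tangent vectors the metric
$$\rho_L\{(x,v),(x',v')\}=\|x-x'\|/L+\|v-v'\|.$$
The geodesic flow $\Phi_t$ is $C$-Lipschitz in $\rho_L$ for $|t|\le100L$. This is Gronwall's inequality for the geodesic equation in $\RR^D$.

\medskip\noindent\textbf{(G4)} For $a\le\ell$, a sector of radius $a$ and half-angle $\psi\le\pi$ in normal coordinates has probability $\asymp a^d\psi^m$. A cylinder of length $a$ and radius $Y\le Ca$ in Fermi coordinates has probability $\asymp aY^m$.

\medskip
The constants in (G1)--(G3) are uniform over families of closed submanifolds that are compact in the $C^\infty$ topology. The same will therefore be true in Propositions \ref{prop:tube}--\ref{prop:transfer}.

If $C\log n\le k\le cn$, Chernoff's inequality gives constants $c_1,C_1$ such that, with probability at least $1-1/n$,
\begin{equation}\label{eq:sandwich}
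G_k\text{ joins all pairs with }|xy|\le c_1r\text{ and no pair with }|xy|>C_1r.
\end{equation}
We work on this event whenever $G_k$ is involved. Finally, put $\ex(x,z,y)=|xz|+|zy|-|xy|$. Graph distances add along shortest paths, so
\begin{equation}\label{eq:basic}
\ex(x,z,y)\le3\err(G,W)\quad\text{if $z$ is on a shortest path from $x$ to $y$.}
\end{equation}

\subsection{Local estimation error}

\subsubsection{Proof for one tube}

\begin{proof}[Proof of Proposition \ref{prop:tube}]
Part (a) follows from (G2), since $L(L\theta)^2\le s\theta^2$.

Lemma 4.1 of \citet{bi} states the following. If $F$ is continuous and piecewise $C^1$ on $\RR/\ZZ$, has mean zero and has a derivative of bounded variation, and $\alpha$ is a quadratic irrational, then $\sum_{i=0}^{N-1}F(u+i\alpha)$ is bounded uniformly in $u$ and $N$. Let $\langle u\rangle$ be the distance from $u$ to $\ZZ$. It follows that
\begin{equation}\label{eq:rotation}
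\Big|\sum_{i\in I}\big(\langle u-i\alpha\rangle^2-\tfrac1{12}\big)\Big|\le C
\end{equation}
for every real $u$ and every finite interval $I$ of integers.

Consider a directed path from $a$ to $b$ with $N$ increments $v_i\in i\alpha\mathbf 1+\ZZ^m$. Their mean $u$ depends only on $a$ and $b$, and $\|u\|\le K$. The weight of the path is
$$Ns\left(1+\tfrac12\theta^2\|u\|^2\right)+\tfrac12s\theta^2\sum_i\left(\|v_i-u\|^2-\tfrac m{12}\right).$$
The first term differs from the coordinate distance $Ns(1+\theta^2\|u\|^2)^{1/2}$ by $O(L\theta^4)=O(s\theta^2)$. By (a), it equals $|ab|+O(s\theta^2)$. Applying (\ref{eq:rotation}) to each coordinate shows that the sum is at least $-C$. This proves (b).

For (c) we treat each coordinate separately, so let $u$ be a scalar. Let $v_i(u')$ be the point of $i\alpha+\ZZ$ nearest to $u'$. The function $u'\mapsto\sum_iv_i(u')$ is nondecreasing, and all its jumps have size one because $\alpha$ is irrational. It therefore takes every value in $\alpha\sum_ii+\ZZ$. This set contains $Nu$, since $a$ and $b$ are vertices. For the corresponding $u'$,
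$$\sum_i(v_i-u)^2\le\sum_i(v_i-u')^2\le N/12+C.$$
Moreover $|u-u'|\le1/2$, so $|v_i-u|\le1$. The resulting vector increments have norm at most $K$, and the path stays in $\|y\|\le61KL\theta$. It is thus a path in the tube, and it has the required weight.
\end{proof}

\subsubsection{Proof for the network}

\begin{proof}[Proof of Proposition \ref{prop:net}]
\emph{Scales.} The constant $K$ is fixed below. Take $\ell_1$ small, and define
$$s_0=2h,\qquad s_{j+1}=\min(s_j^{1/2},s_j^2/\eta).$$
Let $J$ be the last index with $s_{J+1}\le\ell_1$. For $0\le j\le J$ put
$$L_j=s_{j+1},\qquad\eta_j=\eta/(j+1)^2,\qquad\theta_j=(\eta_j/s_j)^{1/2},\qquad w_j=s_j\theta_j.$$
For small $h$ and $\varphi$ we have $J\ge0$, $s_{j+1}\ge100s_j$ and $s_{J+1}>\ell_1^2$. The $\theta_j$ decrease and are at most $\varphi$, while the $w_j$ increase and are at least $w$. Each step of the recursion doubles $\log(s_j/\eta)$ or halves $\log(1/s_j)$, so $J\le C\log\log(1/\eta)$. Proposition \ref{prop:tube} applies to $(s_j,\theta_j,L_j)$ with error $C\eta_j$. We take $\ell_0=20\ell_1^2$.

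\emph{Tubes.} Fix a level $j$ and drop the index. Call two unit tangent vectors related if one is within $\rho_L$-distance $\theta$ of the image of the other under some $\Phi_t$ with $|t|\le L$. Choose a maximal family of pairwise unrelated vectors. It has at most $\eta^{-C}$ members. Place a tube about the geodesic of each member. The \emph{direction} of a tube at the point $(t,y)$ is the unit tangent of its axis at $t$, regarded as a vector in $\RR^D$. The tubes have two properties.

\begin{enumerate}
\item[(T1)] For each geodesic $\gamma$ there is a tube in which $\gamma([-25L,25L])$ has $|t|\le27L$, $\|y\|\le CL\theta$ and slope at most $C\theta$, and whose direction is within $C\theta$ of $\gamma'$. Here $C$ does not depend on $K$.
\item[(T2)] Given $B$, a point $z$, a unit vector $\omega$ and $\psi\ge\theta$, at most $C_B(\psi/\theta)^m$ tubes have an axis point with $|t|\le40L$ that is within $BL\theta$ of $z$ and has tangent within $\psi$ of $\omega$.
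\end{enumerate}

Property (T1) follows from maximality and (G3). For (T2), divide the possible values of $t$ into $80$ intervals of length $L$. Divide the possible pairs of axis point and tangent into $C_B(\psi/\theta)^m$ cells of $\rho_L$-diameter $c\theta$. If $\Phi_t\xi$ and $\Phi_{t'}\xi'$ share an interval and a cell, then (G3) gives $\rho_L(\Phi_{t-t'}\xi,\xi')\le\theta$ for small $c$. Thus $\xi$ and $\xi'$ are related, and must be the same member.

\emph{Links.} Let $b$ be a vertex of a tube $T'$ of level $j+1$. Suppose $b$ lies in a tube $T$ of level $j$, and the two directions at $b$ differ by at most $K\theta_j$. In the coordinates of $T$, let $b^-$ be the vertex nearest to $b$ in the last layer with $t\le t_b-s_j$. Let $b^+$ be the nearest vertex in the first layer with $t\ge t_b+s_j$. When these vertices exist, add the \emph{links} $b^-\to b$ and $b\to b^+$. The weight of a link is its coordinate length in $T$ plus $C_2\eta_j$, with $C_2$ large. By (T2), each $b$ has boundedly many links to level $j$.

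Draw each arc of $T$, and each of these links, as a straight segment in the coordinates of $T$. Cut it into equal parts of coordinate length in $[2h,4h)$, and share its weight equally among them. The pieces are the geodesic segments between consecutive cut points.

\emph{Proof of (N1) and (N2).} By Proposition \ref{prop:tube}(a), the weight between any two cut points of one arc or link is within $C\eta_j$ of their distance. The number of pieces is polynomial in $1/\eta$, so (N1) holds.

Apart from partial arcs or links at its ends, a directed path consists of paths inside single tubes, separated by links. A path inside a tube of level $j$ falls short of the distance between its ends by at most $C\eta_j$. If $C_2$ is large, the preceding link pays for this deficit. Only the first such path and the two partial segments are unpaid. The triangle inequality now gives (N2).

\emph{Proof of (N3).} Let $\gamma:[0,S]\to M$ be the minimizing geodesic from $x$ to $y$, and choose $l\le J$ with $20s_l\le S\le20s_{l+1}$. For $j\le l$, let $T_j$ be the tube given by (T1) at time $0$. For $j<l$, let $T_j'$ be the tube given by (T1) at time $S$. Put $T_l'=T_l$.

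The geodesic crosses a layer of $T_j$ at some time in $[s_j,3s_j]$. Let $b_j$ be the vertex of that layer nearest to the crossing. Define $b_j'$ in $T_j'$ in the same way, using a time in $[S-3s_j,S-s_j]$. Both vertices are within $Cw_j$ of $\gamma$. By (G2) along $\gamma$, the polygon
$$x,\ b_0,\dots,b_l,\ b_l',\dots,b_0',\ y$$
has length at most $S+C\sum_jw_j^2/s_j\le S+C\eta$.

Since $w_{j+1}\le L_j\theta_j$, the point $b_{j+1}$ has $\|y\|\le CL_j\theta_j$ in $T_j$. The directions of $T_j$ and $T_{j+1}$ there differ by at most $C\theta_j$, and the segment from $b_j$ to $b_{j+1}^-$ has slope at most $C\theta_j$. These constants do not depend on $K$, and we fix $K$ much larger than them. Then the link $b_{j+1}^-\to b_{j+1}$ exists, and Proposition \ref{prop:tube}(c) joins $b_j$ to $b_{j+1}^-$. In coordinates, the turn at $b_{j+1}^-$ has angle $O(\theta_j)$ and a leg of length $O(s_j)$, so it adds $O(\eta_j)$. We obtain a path from $b_j$ to $b_{j+1}$ of weight at most $|b_jb_{j+1}|+C\eta_j$.

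The descent from $b_{j+1}'$ to $b_j'$ is symmetric, and Proposition \ref{prop:tube}(c) joins $b_l$ to $b_l'$ directly. Since $\sum_j\eta_j\le2\eta$, (N3) follows with $a=b_0$ and $b=b_0'$.

\emph{Proof of (N4).} So far the shifts were arbitrary. Choose them uniformly and independently for all tubes. The vertices of a tube of level $j$ then have intensity at most $C/(s_jw_j^m)$ with respect to volume. Fix $(z,\omega)$, and let $H$ be the count in (N4) with the tolerances doubled. We use the elementary bound
\begin{equation}\label{eq:mgf}\EE\exp\Big(\lambda\sum Y_i\Big)\le\exp\Big(C_{\lambda,B}\sum\EE Y_i\Big)\quad\text{for independent }Y_i\in[0,B],\ \lambda>0.
\end{equation}

Consider a piece drawn in a tube $T$ of level $j$. By (G2) it is within $Cw$ of its coordinate segment, and its tangent is within $C\theta_j$ of the direction of $T$. By (T2), it can contribute to $H$ only if $T$ belongs to a deterministic family $\mathcal T_j$ of at most $C(\varphi/\theta_j)^m$ tubes. Say that an arc or link drawn in $T\in\mathcal T_j$ \emph{hits} if its segment passes within $Cw$ of $z$. Each hit contributes boundedly many pieces. Note that
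\begin{equation}\label{eq:budget}
\sum_{j\le J}|\mathcal T_j|(w/w_j)^m\le C\sum_{j\le J}(\eta/\eta_j)^m\le C(J+1)^{2m+1}\le C\log(1/\eta).
\end{equation}

Let $U_T$ count the arcs of $T$ that hit. Near $z$ these arcs form boundedly many lattices of parallel segments, with spacing $w_j\ge w$, translated uniformly by $\sigma$. Hence $U_T\le C$ and $\EE U_T\le C(w/w_j)^m$. The $U_T$ are independent. By (\ref{eq:mgf}) and (\ref{eq:budget}), each fixed exponential moment of $\sum U_T$ is at most $\eta^{-C}$.

Now let $V_{TT'}$ count the links between $T\in\mathcal T_j$ and a tube $T'$ of level $j+1$ that hit. At the end $b\in T'$ of such a link, both the axes and the directions of the two tubes are within $C\theta_j$ of each other. By (G3) with $L=1$, this persists along the link. The link therefore has slope $O(\theta_j)$ in both coordinate systems. In each system, $b$ differs from $z$ by $O(s_j)$ in $t$ and by $O(w_j)$ in $y$. This has three consequences.

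First, only boundedly many vertices of $T'$ qualify, so $\sum_TV_{TT'}\le C$.

Second, by (T2), for a given $T$ only a deterministic family of at most $C(\theta_j/\theta_{j+1})^m$ tubes $T'$ can contribute. Put $Y_T=\EE(\sum_{T'}V_{TT'}\mid\text{shift of }T)$. Since $b$ must lie in a set of volume $Cs_jw_j^m$,
$$Y_T\le C\left(\frac{\theta_j}{\theta_{j+1}}\right)^m\frac{s_jw_j^m}{s_{j+1}w_{j+1}^m}=C\frac{s_j}{s_{j+1}}\left(\frac{\eta_j}{\eta_{j+1}}\right)^m\le C.$$

Third, the pairs of ends of a link that hits form a set of volume at most $C(s_jw_j^m)(s_jw^m)$. Indeed, once the end farther from $z$ is fixed, the other lies within $Cw$ of a fixed segment of length $Cs_j$. The shifts of $T$ and $T'$ are independent, so multiplying by the two intensities and summing over $T'$ gives $\EE Y_T\le C(w/w_j)^m$.

Apply (\ref{eq:mgf}) to the sum over $T'$, conditionally on the shifts at level $j$. Then apply it again to the independent variables $Y_T$. This gives
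$$\EE\exp\Big(\lambda\sum_{T,T'}V_{TT'}\Big)\le\exp\big\{C_\lambda|\mathcal T_j|(w/w_j)^m\big\}.$$
These sums are independent as $j$ runs through the even levels, and likewise through the odd levels. H\"older's inequality for the arcs, the even links and the odd links, together with (\ref{eq:budget}), yields $\EE e^H\le\eta^{-C}$.

Markov's inequality and a union bound over a $(w,\varphi)$-net of at most $\eta^{-C}$ pairs $(z,\omega)$ now show that (N4) holds for some choice of shifts.
\end{proof}

\subsubsection{Proof for the projected weights}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
Suppose $e'$ conflicts with $e$. Move the foot on $e$ to the midpoint of $e$, and move the foot on $e'$ by the same amount in the matching direction. It stays on $e'$. By (G3) with $L=h$, the two points are then within $Cw$ and their tangents are within $C\varphi$ up to sign, where $C$ depends on $K_0$. Boundedly many applications of (N4) give the bound on conflicts.

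Let $z\in Z(e)$ have foot $p$, and let $a$ be an end of $e$. Then $|pa|\ge h/3$ and $|zp|\le w$. By (G2) and (N1),
\begin{equation}\label{eq:foot}
\text{the network weight between $p$ and $a$ is }|za|+O(\eta).
\end{equation}
Also, the direction from $z$ to $a$ is within $C\varphi$ of the tangent of $e$ at $p$, up to sign.

To prove (a), call a junction between two special edges \emph{smooth} if both use the same piece at their common point and pass through opposite ends of it. Cut the path at all other junctions, and call the resulting parts \emph{runs}. A run follows a directed path of the network, forwards or backwards. Associate with it the polygon $z,a,b,z'$, where $z,z'$ are its ends and $a,b$ are the first and last network vertices that it passes. By (N2) and (\ref{eq:foot}), the weight of the run is at least the length of this polygon minus $C_3\eta$. The constant $C_3$ does not depend on $K_0$.

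Where two runs meet, their polygons form a corner whose legs have length at least $h/4$. If the runs use different pieces there, these pieces do not conflict, so the turning angle is at least $(K_0-C)\varphi$. If they use the same piece, the turning angle is $\pi$. By (G1), cutting the corner saves at least $ch(K_0-C)^2\varphi^2$, which exceeds $C_3\eta$ when $K_0$ is large. Different corners have different legs, so all of them can be cut at once. The savings pay for every run but one, and (a) follows.

For (b), take the path in (N3). By (N2), its pieces lie within $2|xy|$ of $x$. Choose a point of $Z(e)$ for each piece, and apply (\ref{eq:foot}) to the first and the last.
\end{proof}

\subsection{Global estimation error}

\subsubsection{Proof for exact weights}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The assumption on $k$ gives $r\le(\log n)^{-2}$.

\emph{Lower bound.} Put $R=C_1r$ and $N=\lfloor\ell/(2R)\rfloor$. With probability tending to one there are sample points with $|xy|\ge\ell$. On a simple path from $x$ to $y$, put $z_0=x$, and let $z_{i+1}$ be the first vertex after $z_i$ at distance more than $R$ from it. This defines distinct points $z_0,\dots,z_N$ with $R<|z_iz_{i+1}|\le2R$. Let $\psi_1,\dots,\psi_{N-1}$ be the turning angles of this polygon. Cutting either the odd or the even corners and using (G1), we find that the path has length at least $|xy|+cR\sum\psi_i^2$.

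For $b>0$, consider all such sequences of sample points with $\sum\psi_i^2\le b(N-1)k^{-2/m}$. Bound the indicator of this event by $\exp(N-1-k^{2/m}\sum\psi_i^2/b)$, and integrate over $z_N,\dots,z_2$ in turn. The expected number of sequences is at most
$$n^2\left\{CnR^d\int_0^\infty e^{-k^{2/m}\psi^2/b}\psi^{m-1}\,d\psi\right\}^{N-1}\le n^2(Cb^{m/2})^{N-1}.$$
For small $b$ this tends to zero, because $N\ge c\log^2n$. Since $RN\ge c$, the lower bound follows.

\emph{Upper bound.} Condition on a pair $x,y$ with $|xy|>c_1r$. Divide a minimizing geodesic into $N$ equal parts of length $h\in[c_1r/8,c_1r/4]$. The cylinders of length $h/2$ and radius $h$ centered at the interior division points are disjoint. Indeed, nearby ones have disjoint ranges of $t$ in a common chart, and the others are far apart by minimality.

Let $Y_i$ be the least distance to the axis of a sample point in cylinder $i$, or $h$ if it is empty. Put $E_i=nhY_i^m$. By (G4), for every set $I$ of indices and all $u_i\ge0$,
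$$\PP(E_i>u_i\text{ for all }i\in I)\le\exp\Big(-c_2\sum_{i\in I}u_i\Big).$$
For a large constant $B$, all $E_i$ are at most $B\log n$ with probability at least $1-n^{-4}$. As $k\ge C\log n$, no cylinder is then empty.

Let $\lambda=c_2/(2B\log n)$ and $F(u)=\exp\{\lambda\min(u,B\log n)^2\}$. Write $F(E_i)=1+\int_0^\infty F'(u)1\{E_i>u\}\,du$ and expand the product. This gives
$$\EE\prod_iF(E_i)\le\Big(1+\int_0^\infty F'(u)e^{-c_2u}\,du\Big)^N\le(1+C\lambda)^N.$$
Hence $\sum E_i^2\le C(N+\log^2n)$ with probability at least $1-2n^{-4}$. The minimizing points form a path in $G_k$. By (G2), its length exceeds $|xy|$ by at most
$$\frac Ch\sum_iY_i^2\le Chk^{-2/m}\sum_i(1+E_i^2)\le Ck^{-2/m}(1+r\log^2n).$$
A union bound over pairs completes the proof, since exact weights never underestimate $d_M$.
\end{proof}

\subsubsection{Proof for the best weights}

\begin{proof}[Proof of Theorem \ref{thm:best}]
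\emph{Upper bound.} Choose $c_0$ so that all distances bounded by $Ch$ in Section \ref{sec:proj} and Proposition \ref{prop:transfer}, as well as $40h$, are at most $c_1r$. For any fixed $A\ge1$, the range of $k$ makes $h$ and $\varphi$ small, and $\log(1/\eta)\le C\log n$ with $C$ independent of $A$.

The network does not depend on the sample, and each needle has probability at least $ch^d\varphi^m\ge cA(\log n)/n$. Take $A$ large. By Chernoff's inequality and (N1), with probability tending to one each needle contains more sample points than its piece has conflicts. Step 2 of Algorithm \ref{alg:weights} then succeeds.

Split any path in $G_k$ into ordinary edges and maximal chains of special edges. By Proposition \ref{prop:transfer}(a), each chain has a deficit of at most $C\eta$. For large $C_0$, the preceding ordinary edge pays for it. Thus $d_{G_k,W}\ge d_M-C\eta$.

In the other direction, a pair with $|xy|\le40h$ is an edge. For $40h\le|xy|\le\ell_0$, use Proposition \ref{prop:transfer}(b) and two further edges. In both cases $d_{G_k,W}(x,y)\le|xy|+C\eta$.

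For a more distant pair, divide a minimizing geodesic into boundedly many parts with lengths in $[\ell_0/4,\ell_0/2]$. Choose a sample point in the cylinder of length $h$ and radius $w$ about each division point. Conditioning on the pair and taking a union bound shows that this is possible for all pairs, with probability tending to one. By (G2), the resulting polygon has length at most $|xy|+Cw^2\le|xy|+C\eta$. Apply the previous case to its sides.

\emph{Lower bound.} Put $R=C_1r$ and $\psi=(b\log n/k)^{1/m}$. For $o\in M$ and a direction $\omega$ at $o$, let $S(a,\chi)$ be the set of points with distance from $o$ in $[aR,(a+1)R]$ and direction within angle $\chi$ of $\omega$. Let $K_1$ be a large constant. Call $(o,\omega)$ \emph{blocked} if $S(1,\psi)$ and $S(7,\psi)$ contain sample points $x$ and $y$, while $S(4,K_1\psi)$ contains none.

In that case, by (\ref{eq:sandwich}), every path from $x$ to $y$ has a vertex $z$ with $|oz|\in[4R,5R]$. Its direction makes an angle greater than $K_1\psi$ with $\omega$. By (G1),
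$$|xz|\ge|oz|-|ox|+cR(K_1-1)^2\psi^2,\quad|zy|\ge|oy|-|oz|,\quad|xy|\le|oy|-|ox|+CR\psi^2.$$
For large $K_1$ we get $\ex(x,z,y)\ge R\psi^2$. By (\ref{eq:basic}), every choice of weights has error at least $R\psi^2/3$.

It remains to find a blocked pair. Take a maximal $20R$-separated set of centers and, at each center, a maximal $3K_1\psi$-separated set of directions. This gives at least $cR^{-d}\psi^{-m}\ge cn/\log n$ configurations, and all their sets are disjoint. Each set has probability $\asymp b(\log n)/n$.

For a Poisson sample with intensity $nf$, the configurations are independent. If $b$ is small and $n$ is large, each is blocked with probability at least $cn^{-1/2}$. None is blocked with probability at most $\exp(-cn^{1/2}/\log n)$. Conditioning on the sample size being $n$ multiplies this bound by at most $Cn^{1/2}$, so it still tends to zero.
\end{proof}

\subsubsection{Proof for the local rule}

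\begin{proof}[Proof of Theorem \ref{thm:local}]
Each neighborhood will identify a short list of polynomial models for a much larger patch of $M$. One model will be on the list of every neighborhood in the patch.

Put $L=n^{-\kappa/(2d)}$, so that $r\le L^2$. Fix an integer $q$ with $\varepsilon:=L^{q+1}\le n^{-4}$. Let $h=c_0r$ and $\varphi=(A\log^2n/k)^{1/m}$. Then $\varepsilon=o(\eta)$. With probability tending to one, the covering radius of the sample is $O\{(\log n/n)^{1/d}\}=o(r)$, and we assume this below.

\emph{Models.} Fix a cubic grid in $\RR^D$ with spacing $L/\sqrt D$. A \emph{model} $(o,P,g)$ consists of a grid point $o$, a coordinate $d$-plane $P$, and a polynomial map $g:P\to P^\perp$ of degree at most $q$. Write $x_P$ for the projection of $x$ onto $P$. We require that the derivatives of $g$ of positive order at $o_P$ are bounded by a large constant $B$. We also require that the coefficients of $u\mapsto g(o_P+Lu)$ are multiples of $\varepsilon$. The \emph{lift} of $x$ is $\hat x=(x_P,g(x_P))$.

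For each $P$, fix a smooth closed connected $d$-dimensional submanifold $S_P\subset\RR^D$ containing the unit disc of $P$. Associate with the model the manifold
$$S=\{(o_P+u,\ v+g(o_P+u)):(u,v)\in S_P\}.$$
It contains the graph of $g$ near $o_P$. Up to translation, these manifolds lie in a compact family. Fix for each model a network on $S$ as in Proposition \ref{prop:net}. Color its pieces greedily with at most $C\log n$ colors, so that conflicting pieces have different colors. None of these choices uses $M$ or the data.

\emph{Acceptance.} The point $X_i$ \emph{accepts} a model if $\|X_i-o\|\le10L$ and there is a polynomial $g'$ of degree at most $q$ with the following two properties. It is within $B\varepsilon$ of $g$ on the ball of radius $100L$ about $o_P$. Its graph passes within vertical distance $Br^{q+1}$ of $X_i$ and of each of its $k$ nearest neighbors.

Every accepted model is accurate. Indeed, $g'$ has bounded derivatives, and the neighbors are $o(r)$-dense in a ball of radius $c_1r/2$ in $M$. The tangent plane of $M$ at $X_i$ is therefore close to that of the graph of $g'$. So in a ball of constant radius, $M$ is the graph over $P$ of a function $F$ with bounded derivatives up to order $q+1$.

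Let $F_q$ be its Taylor polynomial at $(X_i)_P$. The polynomial $F_q-g'$ is $O(r^{q+1})$ on an $o(r)$-dense subset of a ball of radius $cr$. By rescaling and equivalence of norms on polynomials, its coefficients of degree $j$ are $O(r^{q+1-j})$. Consequently, on the ball of radius $100L$ about $o_P$,
\begin{equation}\label{eq:model}
\|F-g\|\le C\varepsilon,\qquad\|\nabla F-\nabla g\|\le C\varepsilon/L.
\end{equation}
The two metrics in this chart agree up to a factor $1+O(\varepsilon/L)$. Hence the geodesic distance in $S$ between $\hat x$ and $\hat y$ is $|xy|+O(\varepsilon)$ for $x,y\in M$ within $11L$ of $o$.

Conversely, let $o$ be a grid point within $L$ of $M$. Choose a coordinate plane $P$ over which $M$ has slope bounded in terms of $D$ near $o$. Round the Taylor polynomial of $F$ at $o_P$ to obtain a model. If $B$ is large, every $X_i$ within $10L$ of $o$ accepts it, with $g'$ the Taylor polynomial at $(X_i)_P$. Call it the \emph{common model} at $o$.

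\emph{The rule.} Label a model by $P$ and by the residues, modulo a large constant, of the integers specifying $o$ and the coefficients of $g$. By (\ref{eq:model}), two accepted models with centers within $20L$ and with the same label are equal. Split the indices $1,\dots,n$ into at most $C\log n$ groups of nearly equal size, one for each pair of a label and a color.

For a piece $e$ of a model, let $Z(e)$ consist of the lifts that lie in its needle, taken over the sample points that are within $10L$ of $o$ and belong to the corresponding group. Conflicting pieces then have disjoint sets.

Consider an edge $X_iX_j$ of $G_k$ with $i<j$. Its ordinary weight is $C_0\eta$ plus the distance between the lifts in the first model, in a fixed order, that $X_i$ accepts. Let $\widehat W(X_i,X_j)$ be the minimum of this weight and the special weights between the lifts in all models that $X_i$ accepts. If no model is accepted, use the chord. This is a local rule.

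\emph{Error.} Two consecutive special edges share a point, whose group determines the label. They therefore come from the same model. By Proposition \ref{prop:transfer}(a) in $S$, each maximal chain of special edges has a deficit of at most $C\eta$ with respect to $d_M$. As before, the ordinary edges pay for these deficits, and $d_{G_k,\widehat W}\ge d_M-C\eta$.

Consider a piece of a common model whose needle lies in the graph of $g$, within $5L$ of $o$. The expected size of $Z(e)$ is at least $c(n/\log n)h^d\varphi^m\ge cA\log n$. There are polynomially many such pieces. For large $A$, all these sets are nonempty with probability tending to one.

For sample points with $|xy|\le L$, use the common model at the grid point nearest to $x$. A single edge or Proposition \ref{prop:transfer}(b) gives $d_{G_k,\widehat W}(x,y)\le|xy|+C\eta$. Any other pair can be split into at most $C/L$ such pairs as in the proof of Theorem \ref{thm:best}, at a further cost of $Cw^2/L\le C\eta$ for each. The total error is at most
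$$C\eta/L\le Cn^{\kappa/(2d)}(\log n)^{4/m}\,rk^{-2/m},$$
which proves the theorem for large $n$.
\end{proof}

\subsubsection{Proof for general graphs}

\begin{proof}[Proof of Theorem \ref{thm:all}]
\emph{Lower bound.} Put $\varepsilon=brk^{-2/m}$ with $b\le1$ small. With probability tending to one, at least $c_3n^2$ unordered sample pairs satisfy $\ell/2\le|xy|\le\ell$. Suppose $G$ has at most $nk$ edges and $\err(G,W)\le\varepsilon$.

If such a pair is not an edge, its shortest path has at least two edges. After exchanging $x$ and $y$ if necessary, the first edge $xz$ carries at most half of the weight. Then $|xz|\le2|xy|/3$. By (\ref{eq:basic}) and (G1), the angle at $x$ between $z$ and $y$ is at most $C(\varepsilon/|xz|)^{1/2}$.

For every ordered sample pair with $|xz|\le\ell$, let $N(x,z)$ count the other sample points in the sector at $x$ that has this half-angle, radius $\ell$ and axis through $z$. We have shown that
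\begin{equation}\label{eq:count}
c_3n^2\le nk+\sum_{(x,z):\,xz\in G}N(x,z).
\end{equation}
Given $x$ and $z$, the variable $N(x,z)$ is binomial with mean $\mu(x,z)\le Cn(\varepsilon/|xz|)^{m/2}$. The sum $\Sigma_1$ of $N(x,z)$ over all pairs with $|xz|\le r$ satisfies
$$\EE\Sigma_1\le Cn^3\int_0^r(\varepsilon/a)^{m/2}a^m\,da\le Cb^{m/2}n^2.$$
For the other pairs, $\mu(x,z)\le\mu:=Cb^{m/2}n/k$. The sum $\Sigma_2$ of $\{N(x,z)-\mu(x,z)\}^2$ over these pairs has $\EE\Sigma_2\le n^2\mu$. By the Cauchy--Schwarz inequality, the sum in (\ref{eq:count}) is at most
$$\Sigma_1+2nk\mu+(2nk\Sigma_2)^{1/2}.$$
This bound does not depend on $G$, and its expectation is at most $Cb^{m/4}n^2$. For small $b$, it is below $c_3n^2/2$ with probability at least $1-\beta/2$. This contradicts (\ref{eq:count}) when $k\le c_3n/2$.

\emph{Upper bound.} Run Algorithm \ref{alg:graph} with $\varepsilon=Brk^{-2/m}$. A candidate $X_l$ for the pair $(i,j)$ satisfies $\ex(X_i,X_l,X_j)\le C\varepsilon_i$. To see this, apply (G1) with the point at distance $\min(|X_iX_j|,\ell)$ along the chosen geodesic, and use the triangle inequality.

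To join two sample points, move the one with the larger index along the edge chosen for that pair, and repeat until they meet. Every move except the last at least halves the index of the moving end, and the last move has no excess. The total excess is at most $2C\varepsilon\sum_{t\ge0}2^{-t/d^2}\le C\varepsilon$.

We now count edges. Fix $l<i$ and condition on $X_i$ and $X_l$. Put $a=\min(|X_iX_l|,\ell)$ and $\psi=\min\{\pi,(\varepsilon_i/a)^{1/2}\}$. Suppose that the edge $X_iX_l$ is chosen for some pair $(i,j)$. The direction $\omega$ of that pair is within $\psi$ of the direction of $X_l$. The sector of radius $a/2$ and half-angle $\psi$ about $\omega$ contains no point of index at most $i/2$, since such a point would have been preferred.

Cover the possible directions $\omega$ by boundedly many caps of radius $\psi/2$. Then one of boundedly many sectors of radius $a/2$ and half-angle $\psi/2$, determined by $X_i$ and $X_l$, contains no such point. By (G4), this has probability at most $C\exp(-cia^d\psi^m)$. Since $a\asymp|X_iX_l|$, the expected number of edges from $X_i$ to earlier points is at most
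$$Ci\int_0^\infty\left(e^{-cia^d}+e^{-ci\varepsilon_i^{m/2}a^{(d+1)/2}}\right)a^{d-1}\,da\le C+C(i\varepsilon_i^d)^{-m/(d+1)}.$$
By the choice of $\varepsilon_i$,
$$(i\varepsilon_i^d)^{-m/(d+1)}=B^{-dm/(d+1)}\,k\,(i/n)^{-m/d}.$$
Summing over $i$, the expected number of edges is at most $Cn\{1+B^{-dm/(d+1)}k\}$. This is at most $\beta nk$ when $B$ and $k$ are large, and Markov's inequality completes the proof.
\end{proof}

\subsection{Proofs for the applications}

\begin{proof}[Proof of Corollary \ref{cor:curv}]
The weight of every path lies between $1-\lambda$ and $1+\lambda$ times its exact length, so the same holds for graph distances. The exact graph distances are bounded by Theorem \ref{thm:exact}. Hence $|\err(G_k,W)-\err(G_k,d_M)|\le C\lambda$. Divide by the lower bound in that theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pilot}]
We use the plug-in method of \citet{abl}. Given bounds on the reach, the density and the derivatives up to order five, Theorem 6 of \citet{al} provides an estimator $\widehat M$ whose expected Hausdorff distance from $M$ is at most $C(\log n/n)^{5/d}$. This is $o(\zeta)$ for $\zeta=n^{-2/m}$.

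With probability tending to one, the $\zeta$-neighborhood of $\widehat M$ therefore contains $M$ and lies within $2\zeta$ of it. The nearest point projection onto $M$ is $(1+C\zeta)$-Lipschitz on this set \citep[Theorem 4.8]{federer}. The path distance $\hat d$ in the neighborhood thus satisfies $|\hat d-d_M|\le C\zeta$ on the sample.

Among the admissible weighted graphs, choose one that minimizes $\max_{i,j}|d_{G,W}(X_i,X_j)-\hat d(X_i,X_j)|$ to within $\zeta$. Its error exceeds the infimum of $\err$ by at most $C\zeta$. Both rates are at least $\zeta$, and the result follows.
\end{proof}

\end{document}
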